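\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{assmp}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}

\begin{document}
\title{An Exact Plant-Independent Graph Condition for Cooperative Output Regulation by Locally Learned Riccati Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the data-driven distributed internal model approach, each follower learns the solution of a Riccati equation with identity weights. The resulting gain is known to work on acyclic digraphs. On digraphs with cycles it has been rescaled by a global constant and applied to relative states, which requires identical followers. We determine the static digraphs on which the unmodified local gain works for all heterogeneous linear followers satisfying the standard solvability assumptions. They are exactly those with $\kappa\rho\le1$, where $\rho$ is the spectral radius of the normalized adjacency matrix and $\kappa$ is an explicit weighted Lebesgue constant of the internal model. For constant exogenous signals $\kappa=1$, so every digraph rooted at the leader qualifies. For every other neutrally stable exosystem $\sqrt2\le\kappa<\infty$, and the constant $\sqrt2$ is sharp. If the exosystem is not neutrally stable, only acyclic digraphs qualify. We also construct a filter from one block of the Riccati solution. With this filter, the exact gains work on every leader-rooted digraph whenever the exosystem has purely imaginary eigenvalues. The filter needs no graph information in the neutrally stable case, and an upper bound on $\rho$ otherwise.
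\end{abstract}

\section{Introduction}

The cooperative output regulation problem (CORP) asks a group of followers to track references and reject disturbances generated by a leader that only some of them can observe. Its two standard tools are the distributed observer \cite{su2012} and the distributed internal model \cite{su2013}. The second tool does not use the solution of the regulator equations, which makes it attractive when the followers are unknown.

For an unknown linear system, a Riccati equation can be solved from measured trajectories by policy iteration \cite{jiang2012} or value iteration \cite{bian2016}. Reference \cite{gao2022} combined these methods with a distributed internal model for single-input single-output followers over acyclic digraphs. Lin and Huang \cite{lin2025} admitted multivariable followers and cycles. They normalized the virtual tracking error so that every follower learns from an equation of its own. Their control law, however, is not the feedback that has been learned. The gain is multiplied by a constant that depends on the spectrum of the graph, neighbors exchange their states, and all followers must share the matrices $(A,B,C)$. The output feedback extension \cite{hlin2026} likewise uses identical followers and a graph-dependent constant, and it exchanges compensator states.

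For known heterogeneous followers, \cite{huangye,yaghmaie,sarsilmaz,li2019} developed small-gain criteria that bound an $H_\infty$ norm of each follower. These criteria are checked or enforced with the model. Graph-independent protocols that exchange controller states are also available for known followers \cite{scalefree}. None of these results says whether a Riccati gain learned for an unknown plant can be applied as it stands.

In this paper we ask: \emph{on which digraphs can every follower simply apply the gain it has learned, whatever the followers are?} We obtain three results under the standard assumptions.

First, these digraphs are exactly those with $\kappa\rho\le1$. Here $\rho$ depends only on the graph, and $\kappa$ only on the internal model and the number of outputs. When the condition fails, some network of identical, open-loop stable followers is destabilized by its exact Riccati gains. If the exosystem is not neutrally stable, for instance if it generates ramps, the condition reduces to acyclicity.

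Second, we determine how small $\kappa$ can be. For constant signals $\kappa=1$. In that case the common dynamics, the state exchange and the global constant of \cite{lin2025} can all be dropped. For every other exosystem $\kappa\ge\sqrt2$, however the internal model is realized. For a neutrally stable exosystem, a suitable realization gives $\kappa\le\sqrt3+\delta$ for any $\delta>0$, regardless of the number of frequencies.

Third, for exosystems with purely imaginary eigenvalues, we remove the restriction on the graph by a feedforward filter. The filter is an explicit function of the matrix already learned, so it needs neither a model nor further data.

Section \ref{sec2} formulates the problem. Section \ref{sec3} proves the exact condition and evaluates $\kappa$. Section \ref{sec4} constructs the filter, and Section \ref{sec5} concludes.

\textbf{Notation.} The imaginary unit is $\jmath$, and $^*$ is the conjugate transpose. We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|T\|_\infty=\sup_{\omega\in\mathbb R}|T(\jmath\omega)|$. The symbols $\succ$ and $\succeq$ order Hermitian matrices, and $\col$ stacks vectors. The open right half-plane is $\mathbb C_+$.

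\section{Preliminary}\label{sec2}

The followers and the leader are
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad y_i=C_ix_i,\qquad \dot v=Sv,\qquad y_0=-Fv,
\end{equation}
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^p$ for $i=1,\dots,N$. The tracking errors are $e_i=y_i-y_0$. A static digraph on $\{0,\dots,N\}$ has weights $a_{il}\ge0$, with $a_{il}>0$ when follower $i$ receives $y_l$, and $a_{ii}=a_{0l}=0$.

\begin{problem}\label{p1}
Make the closed-loop system exponentially stable for $v=0$, and achieve $e_i(t)\to0$ for all $i$ and all initial conditions.
\end{problem}

The following assumptions are in force throughout.

\begin{assmp}\label{a1}
Each pair $(A_i,B_i)$ is stabilizable.
\end{assmp}
\begin{assmp}\label{a2}
No eigenvalue of $S$ has negative real part.
\end{assmp}
\begin{assmp}\label{a3}
The matrix $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}$ has rank $n_i+p$ for each $i$ and each eigenvalue $\lambda$ of $S$.
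\end{assmp}
\begin{assmp}\label{a4}
Every follower is reachable from node $0$.
\end{assmp}

A follower satisfying Assumptions \ref{a1} and \ref{a3} is called \emph{admissible}. Put
\[
w_{il}=\frac{a_{il}}{\sum_{k=0}^Na_{ik}},\qquad r_i=\sum_{l=0}^Nw_{il}y_l,\qquad W=[w_{il}]_{i,l=1}^N,
\]
and let $\rho$ be the spectral radius of $W$. The matrix $I-W$ is the matrix $DH$ of \cite{lin2025}. Assumption \ref{a4} gives $\rho<1$ \cite[Lemma 2]{sarsilmaz}. Since $W$ is nonnegative, $\rho$ is an eigenvalue of $W$, and $\rho=0$ if and only if the digraph is acyclic.

Let $\mu(s)$ be the minimal polynomial of $S$, and let $d$ be its degree. Fix a controllable pair $(\beta,\sigma)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\det(sI-\beta)=\mu(s)$. As in \cite{lin2025}, the internal model is driven by the normalized virtual error:
\begin{equation}\label{im}
\dot z_i=G_1z_i+G_2(y_i-r_i),\qquad G_1=I_p\otimes\beta,\quad G_2=I_p\otimes\sigma.
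\end{equation}
Follower $i$ learns the solution of
\begin{equation}\label{are}
Y_i^TP_i+P_iY_i-P_iJ_iJ_i^TP_i+I=0,\qquad
Y_i=\begin{bmatrix}A_i&0\\G_2C_i&G_1\end{bmatrix},\quad J_i=\begin{bmatrix}B_i\\0\end{bmatrix}.
\end{equation}
The pair $(Y_i,J_i)$ is stabilizable \cite[Lemma 1.26]{huang2004}, so \eqref{are} has a unique solution $P_i\succeq0$. Since an iteration stops after finitely many steps, we also allow a residual.

\begin{defin}
Let $0\le\varepsilon<1$. A matrix $P_i\succeq0$ is an \emph{$\varepsilon$-solution} of \eqref{are} if
\[
Q_i=P_iJ_iJ_i^TP_i-Y_i^TP_i-P_iY_i\quad\text{satisfies}\quad|Q_i-I|\le\varepsilon.
\]
\end{defin}

The control law under study consists of \eqref{im} and
\begin{equation}\label{local}
u_i=K_{xi}x_i+K_{zi}z_i,\qquad K_i=[K_{xi},K_{zi}]=-J_i^TP_i.
\end{equation}
For every $\varepsilon$-solution, $Y_i+J_iK_i$ is Hurwitz, because
\[
(Y_i+J_iK_i)^TP_i+P_i(Y_i+J_iK_i)=-Q_i-K_i^TK_i\prec0.
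\]

\begin{rem}\label{learn}
The learning equations of \cite{lin2025} for follower $i$ contain the neighbors' outputs only through the measured signal $r_i$. They therefore apply unchanged to heterogeneous followers. The stopping test of the value iteration there is $|Q_i-I|<\varepsilon$. Thus, under its rank condition and with exact data, it returns an $\varepsilon$-solution $P_i$ and the gain $K_i$. We take this pair as our starting point.
\end{rem}

The next lemma is the small-gain criterion of \cite{huangye,sarsilmaz}. We include its short proof.

\begin{lem}\label{sg}
Let each follower use a linear time-invariant controller that contains \eqref{im} and is driven only by $x_i$, $y_i$ and $r_i$. Suppose that, for $v=0$, the controlled follower with input $r_i$ and output $y_i$ has a Hurwitz system matrix and transfer matrix $T_i$. If $\rho|T_i(\jmath\omega)|<1$ for all $i$ and all real $\omega$, then Problem \ref{p1} is solved.
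\end{lem}

\begin{proof}
Each $T_i$ is strictly proper, so $\bar\gamma=\max_i\|T_i\|_\infty$ satisfies $\bar\gamma\rho<1$. A closed-loop eigenvalue $s$ with $\re s\ge0$ would give vectors $y_i$, not all zero, with $y_i=T_i(s)\sum_{l\ge1}w_{il}y_l$. The vector $a=\col(|y_1|,\dots,|y_N|)$ would satisfy $a\le(\bar\gamma W)^ka$ entrywise for all $k$. This forces $a=0$, so the closed loop is exponentially stable.

By Assumption \ref{a2}, the closed loop has a steady state linear in $v$, say $z_i=Z_iv$ and $y_i-r_i=V_iv$. Then $Z_iS=G_1Z_i+G_2V_i$, and this equation implies $V_i=0$ \cite[proof of Lemma 1.27]{huang2004}. The stacked signal $y_i-r_i$ equals $((I-W)\otimes I_p)\col(e_1,\dots,e_N)$, and $I-W$ is invertible. Hence $e_i\to0$.
\end{proof}

At the frequencies of the exosystem the inequality of Lemma \ref{sg} holds automatically, because
\begin{equation}\label{node}
T_i(\lambda)=I\quad\text{whenever }\mu(\lambda)=0.
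\end{equation}
Indeed, $(\lambda I-G_1)z=G_2(y-r)$ forces $y=r$, since $\sigma$ is not in the range of $\lambda I-\beta$.

\section{Cooperative Output Regulation with Unmodified Local Gains}\label{sec3}

Let $g(s)=(sI-\beta)^{-1}\sigma$ and $G(s)=I_p\otimes g(s)$. By controllability, the entries of $\mu(s)g(s)$ form a basis of the polynomials of degree less than $d$. In particular, they have no common zero. Whenever $g(\jmath\omega)$ appears alone, it is understood that $\mu(\jmath\omega)\ne0$.

We call $S$ \emph{neutrally stable} if the roots of $\mu$ are simple and purely imaginary. We then write them as $\jmath\omega_k$ with $\omega_1<\dots<\omega_d$, and put
\[
g(s)=\sum_{k=1}^d\frac{g_k}{s-\jmath\omega_k},\qquad \beta g_k=\jmath\omega_kg_k,\qquad \alpha_k=|g_k|>0.
\]
Let $\mathbb F=\mathbb R$ if $p=1$, and $\mathbb F=\mathbb C$ if $p\ge2$.

\begin{defin}
If $S$ is neutrally stable, let $\mathcal F$ be the set of functions $f(s)=\sum_kf_k/(s-\jmath\omega_k)$ with $|f_k|\le\alpha_k$. When $p=1$ we also require $f_{d+1-k}=\bar f_k$, so that $f$ is rational over $\mathbb F$. Define
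\begin{equation}\label{kappa}
\kappa=\sup_{f\in\mathcal F}\ \sup_\omega\frac{|f(\jmath\omega)|}{|g(\jmath\omega)|}.
\end{equation}
If $S$ is not neutrally stable, set $\kappa=\infty$, with the convention $\infty\cdot0=0$.
\end{defin}

For $p\ge2$, aligning the terms of $f$ gives
\begin{equation}\label{k2}
\kappa=\sup_\omega\frac1{|g(\jmath\omega)|}\sum_{k=1}^d\frac{\alpha_k}{|\omega-\omega_k|}.
\end{equation}
This is the Lebesgue constant of polynomial interpolation at $\omega_1,\dots,\omega_d$ with weight $1/|\mu g|$. For $p=1$, the symmetry of the $f_k$ gives
\begin{equation}\label{sym}
\jmath f(\jmath\omega)=\sum_{k=1}^d\frac{\omega\re f_k+\jmath\omega_k\im f_k}{\omega^2-\omega_k^2}.
\end{equation}
Maximizing the component of \eqref{sym} in the direction $e^{\jmath\phi}$ yields
\begin{equation}\label{k1}
\kappa=\sup_{\omega,\phi}\frac1{|g(\jmath\omega)|}\sum_{k=1}^d\frac{\alpha_k\sqrt{\omega^2\cos^2\phi+\omega_k^2\sin^2\phi}}{|\omega^2-\omega_k^2|}.
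\end{equation}
The ratio in \eqref{k2} tends to $1$ at each $\omega_k$ and to $\sum_k\alpha_k/|\sigma|$ at infinity. Hence \eqref{k2} is finite, and so is \eqref{k1}, which does not exceed it.

\subsection{A Plant-Independent Bound}

In this subsection we consider one follower, set $v=0$, and drop the index $i$. Let $P$ be an $\varepsilon$-solution, and let $P_z$ and $Q_z$ be the lower right blocks of $P$ and $Q$. The second block column of $Y$ is $\col(0,G_1)$, so the definition of $Q$ gives
\begin{equation}\label{block}
K_z^TK_z=Q_z+G_1^TP_z+P_zG_1.
\end{equation}
No plant matrix appears in \eqref{block}. We will combine it with Kalman's return difference identity \cite{kalman} in the following form. If $\jmath\omega\zeta=Y\zeta+Ju$, then expanding $0=2\re\,\zeta^*P(Y\zeta+Ju)$ gives
\begin{equation}\label{rd}
|u-K\zeta|^2=|u|^2+\zeta^*Q\zeta.
\end{equation}
The next lemma allows a feedforward term, which is needed only in Section \ref{sec4}.

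\begin{lem}\label{key}
Let $u=K_xx+K_zz+\Theta(s)r$, where $\Theta$ is a stable filter, possibly zero. Let $T$ be the transfer matrix from $r$ to $y$. If $r\in\mathbb C^p$, $\mu(\jmath\omega)\ne0$ and $y=T(\jmath\omega)r\ne0$, then
\[
\sqrt{1-\varepsilon}\,|g(\jmath\omega)|\,|y|<\big|\big(K_zG(\jmath\omega)-\Theta(\jmath\omega)\big)r\big|.
\]
\end{lem}

\begin{proof}
Let $x,z,u$ be the amplitudes of the response to $re^{\jmath\omega t}$, and evaluate all transfer matrices at $\jmath\omega$. Then $z=G(y-r)$. The vector $\zeta=\col(x,Gy)$ satisfies $\jmath\omega\zeta=Y\zeta+Ju$ and $u-K\zeta=(\Theta-K_zG)r$. Since $|Gy|=|g||y|$, identity \eqref{rd} gives
\[
|(K_zG-\Theta)r|^2\ge(1-\varepsilon)\big(|x|^2+|g|^2|y|^2\big).
\]
Finally, $x\ne0$ because $y=Cx\ne0$.
\end{proof}

\begin{lem}\label{upper}
If $S$ is neutrally stable, then $|K_zG(\jmath\omega)|\le\sqrt{1+\varepsilon}\,\kappa\,|g(\jmath\omega)|$.
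\end{lem}

\begin{proof}
We have $K_zG(s)=\sum_kR_k/(s-\jmath\omega_k)$ with $R_k=K_z(I_p\otimes g_k)$. Multiply \eqref{block} by $(I_p\otimes g_k)^*$ on the left and by $I_p\otimes g_k$ on the right. The two terms containing $P_z$ cancel, so
\[
|R_k|\le\sqrt{1+\varepsilon}\,\alpha_k.
\]
For $p\ge2$, the claim follows from \eqref{k2} and the triangle inequality.

For $p=1$, the $R_k$ are vectors with $R_{d+1-k}=\bar R_k$, so \eqref{sym} holds with $R_k$ in place of $f_k$. Let $a=a_1+\jmath a_2$ be a unit vector with $a_1,a_2$ real, $|a_1|=\cos\phi$ and $|a_2|=\sin\phi$. By the Cauchy--Schwarz inequality,
\[
\re\big(\jmath a^*K_zg(\jmath\omega)\big)
=\sum_k\frac{\omega a_1^T\re R_k+\omega_ka_2^T\im R_k}{\omega^2-\omega_k^2}
\le\sum_k\frac{|R_k|\sqrt{\omega^2\cos^2\phi+\omega_k^2\sin^2\phi}}{|\omega^2-\omega_k^2|}.
\]
Now maximize over $a$ and use \eqref{k1}.
\end{proof}

\subsection{Worst-Case Followers}

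We next construct followers for which this bound is nearly attained. By spectral factorization, there is a real Hurwitz polynomial $h$ of degree $d-1$ with $|h|=|\mu g|$ on the imaginary axis.

Let $\mathcal B$ be the set of stable scalar rational functions $\Phi$ over $\mathbb F$ that satisfy $|\Phi(\jmath\omega)|\equiv1$ and do not vanish at any root of $\mu$. For $\Phi\in\mathcal B$, let $\ell_\Phi$ be the polynomial of degree less than $d$ that interpolates $h/\Phi$ at the roots of $\mu$, counted with multiplicity. Put
\[
T_\Phi=\Phi\,\ell_\Phi/h.
\]
This function is stable and proper, and it equals $1$ at the roots of $\mu$.

The next lemma shows that $T_\Phi$ is a limit of Riccati closed loops. Its proof uses the classical root asymptotics of cheap control \cite{kwakernaak}. For a complex plant, transposes in \eqref{are}, \eqref{local} are read as conjugate transposes, and \eqref{rd} remains valid.

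\begin{lem}\label{cheap}
Let $\Phi\in\mathcal B$, and let $(A,B,C)$ be a minimal realization of $\Phi(s)/(s+1)$ over $\mathbb F$. For $c>0$, apply \eqref{local} with $\varepsilon=0$ to the plant $(A,B,cC)$ with one copy of $(\beta,\sigma)$. Let $T_c$ be the resulting transfer function from $r$ to $y$. Then $T_c\to T_\Phi$ locally uniformly in $\mathbb C_+$ along some sequence $c\to\infty$.
\end{lem}

\begin{proof}
Write $\Phi=b/a$ in lowest terms with $a$ monic. Then $a_0=\det(sI-A)=(s+1)a$. The matrix $A$ is Hurwitz and $b$ is coprime to $\mu$, so the Riccati solution exists. Let $\Delta_c=\det(sI-Y-JK)$ and $\ell_c=-\mu K_zg$, so that $\deg\ell_c<d$. We have
\begin{equation}\label{char}
\Delta_c=a_0\mu\big(1-K(sI-Y)^{-1}J\big)
=\mu\big(a_0-K_x\operatorname{adj}(sI-A)B\big)+c\,b\,\ell_c.
\end{equation}
As in the proof of Lemma \ref{key}, $(1-K(sI-Y)^{-1}J)u=-K_zg\,r$. Together with $y=(cb/a_0)u$, this gives $T_c=c\,b\,\ell_c/\Delta_c$.

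Applying \eqref{rd} with $u=1$ and $Q=I$ shows that, on the imaginary axis,
\[
|\Delta_c|^2=|\mu|^2\big(|a_0|^2+|\operatorname{adj}(\jmath\omega I-A)B|^2\big)+c^2|ha|^2.
\]
The first term does not depend on $c$. Hence the polynomials $\Delta_c/c$, whose degree is fixed, have bounded coefficients for $c\ge1$. Along some sequence $c\to\infty$ they converge to a polynomial $\Delta$ with $|\Delta|=|ha|$ on the axis. Every $\Delta_c$ is Hurwitz, so $\Delta$ has no zero in $\mathbb C_+$ by Hurwitz's theorem. Uniqueness of the spectral factor gives $\Delta=c_0ha$ with $|c_0|=1$.

By \eqref{char}, $\ell_c$ interpolates $\Delta_c/(cb)$ at the roots of $\mu$, with multiplicity. Therefore $\ell_c\to c_0\ell_\Phi$, and $T_c\to b\ell_\Phi/(ha)=T_\Phi$.
\end{proof}

\begin{lem}\label{lower}
If $\kappa\rho>1$, then there is $\Phi\in\mathcal B$ such that $\rho T_\Phi-1$ has a zero in $\mathbb C_+$.
\end{lem}

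\begin{proof}
We first show that
\begin{equation}\label{supT}
\sup_{\Phi\in\mathcal B}\|T_\Phi\|_\infty\ge\kappa.
\end{equation}

Suppose that $S$ is neutrally stable. On the axis, $|T_\Phi|=|f|/|g|$ with $f=\ell_\Phi/\mu$. The residues of $f$ are
\[
f_k=\frac{h(\jmath\omega_k)}{\mu'(\jmath\omega_k)\,\Phi(\jmath\omega_k)},\qquad |f_k|=\alpha_k.
\]
By convexity, the supremum \eqref{kappa} may be restricted to functions with $|f_k|=\alpha_k$ for all $k$. It therefore suffices to make the numbers $\Phi(\jmath\omega_k)$ approach arbitrary targets of modulus one, which are conjugate-symmetric if $\mathbb F=\mathbb R$. Each target other than $1$ equals $-\bar\tau_k/\tau_k$ for a unique $\tau_k\in\mathbb C_+$ with $|\tau_k|=1$. Take the product over these $k$,
\[
\Phi(s)=\prod_k\frac{s-\jmath\omega_k-\eta\bar\tau_k}{s-\jmath\omega_k+\eta\tau_k},\qquad\eta>0.
\]
This function belongs to $\mathcal B$. Its $k$th factor equals the target at $\jmath\omega_k$, and tends to $1$ at the other roots of $\mu$ as $\eta\to0$. This proves \eqref{supT} in the neutrally stable case.

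Otherwise $\mu$ has a root $\lambda$ that either lies in $\mathbb C_+$ or is purely imaginary and multiple. For small $\eta>0$, the function
\[
\Phi(s)=\frac{(s-\lambda-\eta)(s-\bar\lambda-\eta)}{(s+\lambda+\eta)(s+\bar\lambda+\eta)}
\]
belongs to $\mathcal B$. In the first case, $|(\ell_\Phi/h)(\lambda)|=1/|\Phi(\lambda)|\to\infty$ as $\eta\to0$. In the second case, $|(\ell_\Phi/h)'(\lambda)|=|\Phi'(\lambda)|\ge2/\eta$. In both cases $\ell_\Phi$ is unbounded in the space of polynomials of degree less than $d$. Since $\|\ell/h\|_\infty$ is a norm on this space, $\|T_\Phi\|_\infty=\|\ell_\Phi/h\|_\infty\to\infty$. So \eqref{supT} holds again.

It remains to adjust the phase. By \eqref{supT} and continuity, we can choose $\Phi\in\mathcal B$ and $\omega_*\ne0$ with $\mu(\jmath\omega_*)\ne0$ and $\rho|T_\Phi(\jmath\omega_*)|>1$. Let
\[
\Psi_\eta(s)=\frac{(s-\eta)^2+\omega_*^2}{(s+\eta)^2+\omega_*^2}.
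\]
As $\eta\to0^+$, $\Psi_\eta\to1$ uniformly near the roots of $\mu$. Hence $\Phi\Psi_\eta\in\mathcal B$ for small $\eta$, and $\ell_{\Phi\Psi_\eta}\to\ell_\Phi$. Consequently,
\[
\rho\,T_{\Phi\Psi_\eta}(\jmath\omega_*+\eta\tau)\to\rho\,T_\Phi(\jmath\omega_*)\frac{\tau-1}{\tau+1}
\]
locally uniformly in $\tau\in\mathbb C_+$. The limit maps $\mathbb C_+$ onto a disc centered at $0$ with radius greater than $1$, so it takes the value $1$. By Hurwitz's theorem, the left side also takes this value when $\eta$ is small.
\end{proof}

\subsection{The Exact Graph Condition}

The two preceding subsections combine into the main result.

\begin{thm}\label{main}
Let Assumptions \ref{a2} and \ref{a4} hold.
\begin{enumerate}
\item If $\kappa\rho\le\sqrt{(1-\varepsilon)/(1+\varepsilon)}$, then \eqref{im}, \eqref{local} solves Problem \ref{p1} for all admissible followers and all $\varepsilon$-solutions $P_i$.
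\item If $\kappa\rho>1$, then there is an admissible plant $(A,B,C)$, with $A$ Hurwitz and $p$ inputs, such that $N$ copies of it under \eqref{im}, \eqref{local} with $\varepsilon=0$ have a closed-loop eigenvalue in $\mathbb C_+$.
\end{enumerate}
Thus the exact local gains solve Problem \ref{p1} for all admissible followers if and only if $\kappa\rho\le1$. If $S$ is not neutrally stable, this holds if and only if the digraph is acyclic.
\end{thm}

\begin{proof}
1) If $\rho=0$, Lemma \ref{sg} applies directly. Otherwise $S$ is neutrally stable. Lemma \ref{key} with $\Theta=0$ and Lemma \ref{upper} give
\[
|T_i(\jmath\omega)|<\kappa\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\le\frac1\rho\qquad\text{whenever }\mu(\jmath\omega)\ne0.
\]
The remaining frequencies are covered by \eqref{node}, and Lemma \ref{sg} applies.

2) Take $\Phi$ from Lemma \ref{lower}. The function $\rho T_\Phi-1$ is not identically zero, since it equals $\rho-1$ at the roots of $\mu$. By Lemma \ref{cheap} and Hurwitz's theorem, there are $c>0$ and $s_0\in\mathbb C_+$ with $\rho T_c(s_0)=1$.

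Let every follower be $(A,B,cC)$. Choose $\nu\ne0$ with $W\nu=\rho\nu$, and let $\xi_0e^{s_0t}$ be the forced state response of one controlled follower to $r=\rho e^{s_0t}$. The states $\col(x_i,z_i)=\nu_i\xi_0e^{s_0t}$ have outputs $y_i=\nu_ie^{s_0t}$. These outputs produce $r_i=\rho\nu_ie^{s_0t}$, which is the required input. We have thus found an exponentially growing solution of the network with $v=0$. For $p=1$ the plant is real, and the proof is complete.

For $p=2$, split every complex signal into its real and imaginary parts. This gives a real, stable plant with two inputs and two outputs. Its transfer matrix is similar to $\frac{c}{s+1}\operatorname{diag}\big(\Phi(s),\overline{\Phi(\bar s)}\big)$, so the plant is admissible. Since $(\beta,\sigma)$ is real, the complex internal model becomes two real copies. The splitting preserves products, adjoints and positivity, so it carries the complex Riccati solution to the solution of \eqref{are}. The growing solution therefore persists.

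For $p>2$, append $p-2$ decoupled channels $\dot x=-x+u$, $y=x$. The solution of \eqref{are} decouples accordingly, and the growing solution persists again.
\end{proof}

\begin{rem}
The policy iteration algorithm of \cite{lin2025} collects data under a local feedback $K_0$ with $Y+JK_0$ Hurwitz, plus exploration noise. By Theorem \ref{main}, this experiment can be unstable on a digraph with $\kappa\rho>1$, even if $K_0$ is already the exact Riccati gain.
\end{rem}

\begin{rem}
The plants of Lemma \ref{cheap} are built from right half-plane zeros, but simple plants can fail too. Take $\dot x=u$, $y=x$, $\beta=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\sigma=\col(0,1)$. The computation in Lemma \ref{cheap} gives
\[
T(s)=\frac{(\sqrt2-1+a)s+\sqrt2-1-a}{(s+1)(s^2+as+\sqrt2)},\qquad a=\sqrt{2\sqrt2-2}.
\]
Here $|T(\jmath\omega)|>1$ for $1<\omega^2<\sqrt2-1+a\approx1.32$. Hence the open set $T(\mathbb C_+)$ contains a point $\rho^{-1}e^{-2\pi\jmath k/N}$ with $\rho<1$ and integers $k$ and $N\ge2$. A directed ring of $N$ followers with one suitably weighted edge from the leader has $\rho e^{2\pi\jmath k/N}$ as an eigenvalue of $W$. This ring of integrators is unstable.
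\end{rem}

\subsection{Choice of the Internal Model}

The designer is free to choose the realization $(\beta,\sigma)$. The next result shows how much this freedom can achieve.

\begin{thm}\label{values}
Let $S$ be neutrally stable and let $p\ge1$.
\begin{enumerate}
\item If $S=0$, then $\kappa=1$.
\item If $S\ne0$, then $\kappa\ge\sqrt2$ for every $(\beta,\sigma)$.
\item If $\beta$ is skew-symmetric, then $\kappa\le\sqrt d$, with equality when all $\alpha_k$ are equal.
\item If $\beta$ is skew-symmetric and $\delta>0$, then some $\sigma$ gives $\kappa\le\sqrt3+\delta$. If $S$ is also singular, some $\sigma$ gives $\kappa\le\sqrt2+\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Here $d=1$, $g=\sigma/s$ and $\alpha_1=|\sigma|$, so \eqref{kappa} equals $1$.

2) Now $d\ge2$. Let $\alpha^0$ be the weight $\alpha_k$ of the frequency zero, with $\alpha^0=0$ if $S$ is nonsingular. Let $\alpha^+>0$ be the sum of the other weights. Choose $\vartheta$ with $\cos\vartheta=-\min\{1,\alpha^0/\alpha^+\}$, and put
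\[
F_1(\omega)=\sum_k\frac{\alpha_k}{\omega-\omega_k},\qquad
F_2(\omega)=\sum_k\frac{\alpha_ke^{\jmath\vartheta\operatorname{sgn}\omega_k}}{\omega-\omega_k},
\]
where $\operatorname{sgn}0=0$. Both functions have the form $\jmath f(\jmath\omega)$ with $f\in\mathcal F$, so $|F_1|,|F_2|\le\kappa|g|$. Suppose that $\kappa<\sqrt2$, and consider
\[
\chi(\omega)=2|g(\jmath\omega)|^2-|F_1|^2-|F_2|^2\ \ge\ (2-\kappa^2)|g(\jmath\omega)|^2-\min\{|F_1|^2,|F_2|^2\}.
\]
For $k=1,\dots,d-1$, the function $F_1$ has a zero $t_k\in(\omega_k,\omega_{k+1})$. Thus $\chi(t_k)>0$.

There is also a point $t_d>\omega_d$ with $\chi(t_d)>0$. If $\alpha^0\le\alpha^+$, the numerators of $F_2$ sum to zero. Then $F_2=O(\omega^{-2})$ while $|g|\sim|\sigma|/|\omega|$, so any large $t_d$ will do. If $\alpha^0>\alpha^+$, then $F_2$ is real, tends to $-\infty$ as $\omega\downarrow\omega_d$, and is positive for large $\omega$. In this case we take a zero of $F_2$ as $t_d$.

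The real rational function $\chi$ is $O(\omega^{-2})$ at infinity, and its double poles at the $\omega_k$ cancel. Therefore $\chi(\omega)\prod_k(\omega-\omega_k)$ is a polynomial of degree at most $d-2$. Its signs alternate strictly at $t_1<\dots<t_d$, so it is nonzero and has $d-1$ zeros. This is a contradiction.

3) The vectors $g_k$ are orthogonal. With $b_k=\alpha_k/|\omega-\omega_k|$, we have $|g|^2=\sum_kb_k^2$ and $|f|\le\sum_kb_k\le\sqrt d\,|g|$. For equal weights, $|F_1|/|g|\to\sqrt d$ as $\omega\to\infty$.

4) The $g_k$ are the components of $\sigma$ in the eigenspaces of $\beta$, so any positive weights with $\alpha_{d+1-k}=\alpha_k$ can be realized. Let $I_0$ index the frequency zero if $S$ is singular, and one conjugate pair otherwise. Take $\alpha_k=1$ on $I_0$ and $\alpha_k=\eta$ elsewhere, and fix $k_0\in I_0$.

Given $\omega$, let $\omega_{k_*}$ be a nearest frequency. Every other $\omega_k$ is at a distance from $\omega$ of at least half the smallest gap between frequencies. Hence $|\omega-\omega_{k_0}|\le L|\omega-\omega_k|$ for $k\ne k_*$, where $L$ depends only on the frequencies. For $k\notin I_0\cup\{k_*\}$ this gives $b_k\le\eta Lb_{k_0}\le\eta L|g|$. Applying the Cauchy--Schwarz inequality to the other terms yields
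\[
\kappa\le\sqrt{|I_0|+1}+dL\eta.
\]
It remains to take $\eta$ small.
\end{proof}

Table \ref{tab} lists some cases. Its third row follows from \eqref{k2} or \eqref{k1} with $g=\col(1,s)/(s^2+\omega_0^2)$. For $\omega_0=10$, the companion form admits only $\rho\le1/\sqrt{101}\approx0.1$, whereas the skew-symmetric form admits $\rho\le1/\sqrt2\approx0.71$.

\begin{table}[!ht]
\caption{Digraphs on which the exact local gains work for all admissible followers}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
$\mu(s)$ & Internal model & Exact condition\\\hline
$s$ & any & Assumption \ref{a4} only\\\hline
$s^2+\omega_0^2$ & skew-symmetric & $\rho^2\le1/2$\\\hline
$s^2+\omega_0^2$ & companion form & $\rho^2\le1/(1+\max\{\omega_0^2,\omega_0^{-2}\})$\\\hline
$d$ simple imaginary roots & skew-symmetric, equal $\alpha_k$ & $\rho^2\le1/d$\\\hline
a multiple root, or a root in $\mathbb C_+$ & any & acyclic\\\hline
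\end{tabular}
\end{table}

As an example, a directed ring of $N$ followers with unit weights and one unit edge from the leader has $\rho=2^{-1/N}$. For constant signals, every such ring qualifies. For one sinusoid and a skew-symmetric $\beta$, the ring with $N=2$ qualifies. For $N\ge3$ and any $S\ne0$, no realization of the internal model makes the ring qualify.

\section{Further Improvement by a Feedforward Filter}\label{sec4}

By Theorems \ref{main} and \ref{values}, the law \eqref{local} must be changed if it is to work for all followers when $S\ne0$ and $\rho>1/\sqrt2$. In this section we keep the learned feedback and add a filter driven by $r_i$. The filter uses the block $P_{zi}$ of the learned matrix, together with a matrix supplied by the next lemma. Its proof uses the parametric Lyapunov equation of \cite{zhou2008}.

\begin{lem}\label{M}
Let all eigenvalues of $S$ be purely imaginary. Let $\delta>0$, or let $\delta=0$ if $S$ is neutrally stable. Then there is a symmetric matrix $M_i$ such that
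\begin{equation}\label{Mi}
M_i\succ P_{zi},\qquad G_1^TM_i+M_iG_1\preceq\delta I.
\end{equation}
\end{lem}

\begin{proof}
If $S$ is neutrally stable, $\beta$ is similar to a skew-symmetric matrix. So $\beta^TX+X\beta=0$ for some $X\succ0$, and a large multiple of $I_p\otimes X$ satisfies \eqref{Mi}.

For $\delta>0$ and $\eta>0$, let $X\succ0$ solve $(\beta+\eta I)^TX+X(\beta+\eta I)=\delta I$. Then $\beta^TX+X\beta\preceq\delta I$. Multiplying the equation by $X^{-1}$ and using $\operatorname{tr}\beta=0$ gives $\delta\operatorname{tr}X^{-1}=2d\eta$. Hence $X\succeq\frac{\delta}{2d\eta}I$, and $M_i=I_p\otimes X$ satisfies \eqref{Mi} for small $\eta$.
\end{proof}

Put $\gamma=1+\varepsilon+\delta$. The improved control law consists of \eqref{im} and
\begin{equation}\label{filter}
\begin{aligned}
u_i&=K_{xi}x_i+K_{zi}(z_i+\theta_i),\\
\dot\theta_i&=\big(G_1-\gamma(M_i-P_{zi})^{-1}\big)\theta_i+G_2r_i.
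\end{aligned}
\end{equation}

\begin{thm}\label{repair}
Let Assumptions \ref{a1}--\ref{a4} hold, and let all eigenvalues of $S$ be purely imaginary. Let each $P_i$ be an $\varepsilon$-solution, and let $M_i$ satisfy \eqref{Mi}. Then \eqref{im}, \eqref{filter} solves Problem \ref{p1} whenever
\begin{equation}\label{tol}
(1+\varepsilon+\delta)\rho^2\le1-\varepsilon.
\end{equation}
In particular, if $S$ is neutrally stable and $\varepsilon=\delta=0$, the same local controllers solve Problem \ref{p1} on every digraph satisfying Assumption \ref{a4}.
\end{thm}

\begin{proof}
Drop the index $i$, and write $\Pi=M-P_z\succ0$ and $A_f=G_1-\gamma\Pi^{-1}$. By \eqref{block} and \eqref{Mi},
\[
G_1^T\Pi+\Pi G_1+K_z^TK_z=G_1^TM+MG_1+Q_z\preceq\gamma I.
\]
Therefore
\begin{equation}\label{lyap}
A_f^T\Pi+\Pi A_f\preceq-\gamma I-K_z^TK_z,
\end{equation}
and $A_f$ is Hurwitz. The system matrix of the controlled follower is block triangular with diagonal blocks $Y+JK$ and $A_f$, so it is Hurwitz as well.

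The feedforward term is $\Theta(s)=K_z(sI-A_f)^{-1}G_2$. The resolvent identity gives
\[
K_zG(s)-\Theta(s)=\gamma K_z(sI-A_f)^{-1}\Pi^{-1}G(s).
\]
Let $\mu(\jmath\omega)\ne0$ and $r\in\mathbb C^p$. Put $b=G(\jmath\omega)r$ and $\psi=\gamma(\jmath\omega I-A_f)^{-1}\Pi^{-1}b$. By \eqref{lyap},
\[
0=2\re\,\psi^*\Pi(A_f\psi+\gamma\Pi^{-1}b)
\le-\gamma|\psi|^2-|K_z\psi|^2+2\gamma\re\,\psi^*b
\le\gamma|b|^2-|K_z\psi|^2.
\]
Thus $|(K_zG-\Theta)r|=|K_z\psi|\le\sqrt\gamma\,|g|\,|r|$. Lemma \ref{key} now gives $|T(\jmath\omega)|<\sqrt{\gamma/(1-\varepsilon)}$. With \eqref{tol} and \eqref{node}, this verifies the hypothesis of Lemma \ref{sg}.
\end{proof}

Each follower can therefore proceed as follows.
\begin{enumerate}
\item Given a bound $\rho\le\bar\rho<1$, choose $\varepsilon$ and $\delta$ satisfying \eqref{tol} with $\bar\rho$ in place of $\rho$. Take $\delta>0$ unless $S$ is neutrally stable.
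\item Obtain an $\varepsilon$-solution $P_i$ and the gain $K_i$ as in Remark \ref{learn}.
\item Compute $M_i$ from Lemma \ref{M} and apply \eqref{filter}.
\end{enumerate}

\begin{rem}
For $\varepsilon=\delta=0$, the proof gives $\|T_i\|_\infty=1$, which is the least value allowed by \eqref{node}. Model-based designs for the small-gain criterion are studied in \cite{huangye,li2019}. The contribution of Theorem \ref{repair} is that the fixed Riccati equation \eqref{are} already supplies such a design for every admissible plant.

Compared with \cite{lin2025}, the law \eqref{filter} admits heterogeneous followers and transmits only outputs. For a neutrally stable exosystem, the graph affects only the accuracy to which $P_i$ must be learned. The price is $pd$ more controller states per follower. Moreover, unlike the law of \cite{lin2025}, Theorem \ref{repair} does not cover exponentially growing exogenous signals.
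\end{rem}

\section{Conclusions}\label{sec5}

We have characterized the static digraphs on which locally learned Riccati gains solve the CORP for all admissible followers. The condition $\kappa\rho\le1$ always holds for constant signals. It forces $\rho\le1/\sqrt2$ for all other signals, and it reduces to acyclicity when the exosystem is not neutrally stable. For exosystems with purely imaginary eigenvalues, a filter built from a sufficiently accurate Riccati solution removes the restriction. Our worst-case followers use right half-plane zeros, and the exact threshold for minimum-phase followers remains open.

\end{document}
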